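# Critical Lipschitz constants for the existence of $J$-fixed points in real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $J$-fixed point of $T:E\to E^*$ is a solution of $Tx\in Jx$, where $J$ is the normalized duality map. We ask whether every contraction has one, and we study the supremum $\kappa(E)\in[0,1]$ of the Lipschitz constants that guarantee one. The known estimate is $\kappa(E)\ge\mu(E)$, where $\mu(E)$ is the 2-uniform convexity constant. We prove that $\kappa=1$ in $\ell_p$-sums of finite-dimensional spaces, $1<p\le2$, where an analogue of the Browder–Göhde–Kirk theorem also holds. In contrast, $\kappa(L_2([0,1];E))=\mu(E)$ for every Banach space $E$. For $1<p<2$ we show that $p-1<\kappa(L_p[0,1])<1$, and for $1<p\le4/3$ the Schatten class satisfies $\kappa(S_p)=2^{1-2/p}$. In reflexive spaces with the Kadec–Klee property, $\kappa$ agrees up to universal factors with an asymptotic version of $\mu$.

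*Key words and phrases:* $J$-fixed point, contraction, duality map, 2-uniform convexity, measure of noncompactness.

## 1. Introduction

Let $E\ne\{0\}$ be a real Banach space and let $J:E\to2^{E^*}$ be its normalized duality map. Given $T:E\to E^*$, consider the problem
$$\text{find } x\in E\ \text{ with }\ Tx\in Jx. \tag{1.1}$$
Its solutions were called semi-fixed points by Zegeye [20], duality fixed points by Liu [15], and *$J$-fixed points* by Chidume and Idu [9]. In a Hilbert space they are ordinary fixed points.

Adamu, Kumam, Kitkuan and Padcharoen [1] use relaxed Tseng algorithms to approximate $J$-fixed points that are also zeros of $A+B$, where $A:E\to E^*$ is monotone and Lipschitz and $B$ is maximal monotone. Their step sizes depend on a constant $\mu$ with $\phi(x,y)\ge\mu\|x-y\|^2$, where $\phi$ is Alber's functional. As is usual in this subject, they assume that a $J$-fixed point exists.

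The closest existence result known to us is due to Cheng, Su and Zhang [8]; see also Su and Xu [19]. With the best constant $\mu(E)$ of Definition 2.1, their argument gives the following.

**Theorem 1.1.** *If $T:E\to E^*$ is $L$-Lipschitz and $L<\mu(E)$, then $T$ has a unique $J$-fixed point.*

**Remark 1.1.** This is Banach's theorem applied to $J^{-1}T$. It covers all contractions only in Hilbert spaces. In $\ell_p$ and $L_p$, $1<p<2$, it requires $L<p-1$.

**Question.** Does every contraction $T:E\to E^*$ have a $J$-fixed point? If not, which Lipschitz constants guarantee one?

Define
$$\kappa(E)=\sup\{L\ge0:\text{ every $L$-Lipschitz map $E\to E^*$ has a $J$-fixed point}\},$$
with $\sup\emptyset=0$. If $\|\xi\|=1$, the 1-Lipschitz map $Tx=(1+\|x\|)\xi$ has no $J$-fixed point. Hence $\mu(E)\le\kappa(E)\le1$. We say that *the contraction principle holds* in $E$ if $\kappa(E)=1$.

We show that both extremes occur. The principle holds in a class of spaces containing $\ell_p$, $1<p\le2$ (Theorem 3.1), and in these $\ell_p$ it extends to nonexpansive maps from a bounded closed convex set $C$ into $J(C)$ (Theorem 3.2). In every Bochner space $L_2([0,1];E)$, the constant of Theorem 1.1 is optimal (Theorem 3.3). Theorem 3.4 estimates $\kappa$ from both sides in reflexive Kadec–Klee spaces. Section 4 treats Lebesgue spaces and their noncommutative analogues, where $\kappa$ separates spaces that have the same $\mu$.

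**Remark 1.2.** Our existence proofs use Darbo's method [3, 11]. Condition (3.1) below is a quantitative form of Browder's condition $(S)_+$ [6]. The counterexamples build on Kakutani's shift [13] and, in Theorem 3.4, on the sparse-range idea of Lin and Sternfeld [14]. The Gaussian and Clifford test vectors are familiar from hypercontractivity; see [7].

## 2. Preliminaries

Recall that $Jx=\{\xi\in E^*:\langle x,\xi\rangle=\|x\|^2=\|\xi\|^2\}$. If $\xi\in Jx$, then for all $z\in E$ and $\zeta\in E^*$,
$$\|z\|^2\ge\|x\|^2+2\langle z-x,\xi\rangle,\qquad \|\zeta\|^2\ge\|\xi\|^2+2\langle x,\zeta-\xi\rangle. \tag{2.1}$$
Throughout, $q=p/(p-1)$, and $|\cdot|$ also denotes the norm of $\ell_2$.

**Definition 2.1.** Let $\mu(E)\in[0,1]$ and $\rho(E^*)\in[1,\infty]$ be the best constants in
$$\|x+u\|^2+\|x-u\|^2\ge2\|x\|^2+2\mu\|u\|^2,\qquad \|\xi+h\|^2+\|\xi-h\|^2\le2\|\xi\|^2+2\rho\|h\|^2 .$$

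The first inequality is equivalent to $\|y\|^2-\|x\|^2-2\langle y-x,\xi\rangle\ge\mu\|x-y\|^2$ for all $\xi\in Jx$, which is the inequality used in [1]. If $\mu(E)>0$, then $E$ is reflexive and $J^{-1}$ is single valued and $1/\mu(E)$-Lipschitz. This gives Theorem 1.1. By the parallelogram law, $\mu(E)=1$ exactly when $E$ is a Hilbert space.

**Definition 2.2.** Let $\bar\mu(E)$ be the largest $\nu\in[0,1]$ such that
$$\liminf_n\|x+u_n\|^2\ge\|x\|^2+\nu r^2\quad\text{whenever } x\in E,\ u_n\rightharpoonup0,\ \|u_n\|\to r.$$
The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

The constant $\bar\mu$ measures asymptotic uniform convexity of power type 2; see [12]. Uniformly convex spaces have the Kadec–Klee property.

**Definition 2.3.** For a bounded set $D$, let $\chi(D)$ be the infimum of the $s$ such that finitely many balls of radius $s$ cover $D$. Let $\beta(D)$ be the supremum of the $s\ge0$ such that $D$ contains an infinite $s$-separated sequence.

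We have $\chi\le\beta\le2\chi$, and both are unchanged by passing to the closed convex hull [2, 3]. An everywhere defined $L$-Lipschitz map increases each of them by at most the factor $L$.

**Lemma 2.1** ([4, 17]). *We have $\mu(E)=1/\rho(E^*)$. For $1<p\le2$, every commutative or noncommutative $L_p$-space containing $\ell_p^2$ isometrically has $\mu=p-1$.*

**Lemma 2.2** ([6, 18]). *If $E$ is reflexive and $B:E\to2^{E^*}$ is maximal monotone, then $J+B$ is maximal monotone and onto. In particular, $(J+B)^{-1}$ has nonempty convex values and closed graph.*

**Lemma 2.3.** *Let $D$ be a bounded subset of a reflexive space and let $0<s<\chi(D)$. Then $D$ contains a sequence $x_n\rightharpoonup x$ with $\lim\|x_n-x\|\ge s$.*

*Proof.* Choose $x_{n+1}\in D$ at distance greater than $s$ from the compact set $\operatorname{conv}\{x_1,\dots,x_n\}$. Pass to a weakly convergent subsequence. Its limit lies in the norm closure of the union of these convex hulls, so a further subsequence has the required property. ∎

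**Lemma 2.4** (Darbo's argument; cf. [3, 11]). *Let $\psi\in\{\chi,\beta\}$.*

(i) *Let $C$ be nonempty, bounded, closed and convex. Let $\Gamma:C\to2^C$ have nonempty convex values and closed graph. If $\psi(\Gamma D)\le k\psi(D)$ for all $D\subset C$, where $k<1$, then $x\in\Gamma x$ for some $x$.*

(ii) *If $E$ is reflexive, $0<m\le1$, and $\psi(J^{-1}D)\le\psi(D)/m$ for all bounded $D\subset E^*$, then $\kappa(E)\ge m$.*

*Proof.* (i) The sets $C_0=C$, $C_{n+1}=\overline{\operatorname{conv}}\,\Gamma(C_n)$ decrease, and $\psi(C_n)\to0$. Their intersection is therefore nonempty, compact, convex and invariant. Apply the Kakutani–Fan–Glicksberg theorem.

(ii) If $T$ is $L$-Lipschitz with $L<m$, apply (i) to $J^{-1}T$ on the ball of radius $\|T0\|/(1-L)$. ∎

## 3. Main results

### 3.1. Existence theorems

**Lemma 3.1.** *Let $E$ be reflexive and $0<m\le1$. Suppose that*
$$\liminf_n\langle x_n-x,\xi_n\rangle\ge mr^2\quad\text{whenever } x_n\rightharpoonup x,\ \|x_n-x\|\to r,\ \xi_n\in Jx_n. \tag{3.1}$$
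*Let $B$ be maximal monotone. Then $\chi((J+B)^{-1}D)\le\chi(D)/m$ for bounded $D\subset E^*$. Moreover, $Tx\in Jx+Bx$ has a solution for every $L$-Lipschitz $T:E\to E^*$ with $L<m$.*

*Proof.* Fix $b_0\in Bx_0$. If $\zeta=\xi+b$ with $\xi\in Jx$ and $b\in Bx$, monotonicity gives
$$\|x\|(\|x\|-\|x_0\|)\le\langle x-x_0,\xi\rangle\le(\|x\|+\|x_0\|)\|\zeta-b_0\|.$$
Consequently
$$\|x\|\le\|\zeta-b_0\|+2\|x_0\|. \tag{3.2}$$

Let $0<s<\chi((J+B)^{-1}D)$ and $\varepsilon>0$. By Lemma 2.3 there are $x_n\rightharpoonup x$ with $\|x_n-x\|\to r\ge s$, together with $\xi_n\in Jx_n$ and $b_n\in Bx_n$ such that $\xi_n+b_n\in D$. Passing to a subsequence, we may assume that $b_n\rightharpoonup b$, that $\langle x_n-x,b_n\rangle\to\ell$, and that $\|\xi_n+b_n-\zeta\|\le\chi(D)+\varepsilon$ for a fixed $\zeta$.

**Claim.** $\ell\ge0$.

*Proof of claim.* For $w\in Bv$, the limit of $\langle x_n-v,b_n-w\rangle\ge0$ gives $\ell+\langle x-v,b-w\rangle\ge0$. If $\ell<0$, maximality yields $b\in Bx$. The choice $(v,w)=(x,b)$ is then a contradiction.

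It follows that
$$mr^2\le\liminf_n\langle x_n-x,\xi_n+b_n-\zeta\rangle\le r(\chi(D)+\varepsilon),$$
which proves the estimate. Since $L<1$, (3.2) shows that $(J+B)^{-1}T$ maps a large ball into itself. Lemmas 2.2 and 2.4(i) finish the proof. ∎

**Theorem 3.1.** *Let $E$ be reflexive, with finite rank projections $P_k$ converging strongly to the identity. Put $Q_k=I-P_k$, and suppose that*
$$\|P_ky+tQ_ky\|^2+(1-t^2)\|Q_ky\|^2\le\|y\|^2\qquad(y\in E,\ k\geq1,\ 0\le t\le1). \tag{3.3}$$
*Then $Tx\in Jx+Bx$ has a solution for every contraction $T:E\to E^*$ and every maximal monotone $B$. In particular, $\kappa(E)=1$.*

*Condition (3.3) holds in the following cases:*

(a) *$E$ is reflexive and has a 1-unconditional basis that is 2-concave with constant one, that is, $\|x\|^2+\|y\|^2\le\|(x^2+y^2)^{1/2}\|^2$ with coordinatewise operations;*

(b) *$E=(\bigoplus_{i\ge1}F_i)_{\ell_p}$, where $1<p\le2$ and each $F_i$ is finite-dimensional.*

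*Proof.* Let $\eta\in Jy$. By (2.1),
$$\|P_ky+tQ_ky\|^2\ge\|y\|^2-2(1-t)\langle Q_ky,\eta\rangle.$$
Compare this with (3.3), divide by $1-t$ and let $t\uparrow1$. We obtain $\langle Q_ky,\eta\rangle\ge\|Q_ky\|^2$.

If $x_n\rightharpoonup x$, then $\|Q_kx_n-(x_n-x)\|\to\|Q_kx\|$ as $n\to\infty$. Take $y=x_n$, let $n\to\infty$, and then let $k\to\infty$. This gives (3.1) with $m=1$, so Lemma 3.1 applies.

In (a), apply 2-concavity to $P_ky+tQ_ky$ and $\sqrt{1-t^2}\,Q_ky$, using the basis projections. In (b), apply the 2-concavity of $\ell_p^2$ to $(\|P_ky\|,t\|Q_ky\|)$ and $(0,\sqrt{1-t^2}\|Q_ky\|)$. ∎

The next result is a $J$-fixed point form of the Browder–Göhde–Kirk theorem [10]. It does not follow from that theorem, because $J^{-1}T$ need not be nonexpansive.

**Theorem 3.2.** *Let $E$ be as in Theorem 3.1(b), and let $C\subset E$ be nonempty, bounded, closed and convex. Every nonexpansive map $T:C\to E^*$ with $T(C)\subset J(C)$ has a $J$-fixed point.*

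*Proof.* Weak convergence in $E$ implies norm convergence of each coordinate. Thus, if $y_n\rightharpoonup x$ and $\|y_n-x\|\to r$, then
$$\lim_n\|y_n-z\|^p=\|x-z\|^p+r^p\qquad(z\in E). \tag{3.4}$$
The same holds in $E^*$ with exponent $q$.

We first show that $\chi(TD)\le\chi(D)$ for $D\subset C$. Let $0<s<\chi(TD)$ and $\varepsilon>0$. By Lemma 2.3, choose $x_n\in D$ with $Tx_n\rightharpoonup\xi$ and $\lim\|Tx_n-\xi\|\ge s$. We may assume that $x_n\rightharpoonup x\in C$, that $\|x_n-x\|$ converges, and that $\|x_n-z\|\le\chi(D)+\varepsilon$ for some $z$. Using (3.4) in both spaces,
$$s\le\lim\|Tx_n-Tx\|\le\lim\|x_n-x\|\le\chi(D)+\varepsilon.$$

The proof of Theorem 3.1 and Lemma 3.1 show that $J^{-1}$ does not increase $\chi$. Fix $z_0\in C$ and $0<t<1$. Lemma 2.4(i) then applies to $x\mapsto(1-t)z_0+t\,(C\cap J^{-1}Tx)$. Letting $t\uparrow1$, we find $x_n,y_n\in C$ with
$$\xi_n:=Tx_n\in Jy_n,\qquad\|x_n-y_n\|\to0.$$
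Pass to a subsequence such that $y_n\rightharpoonup x\in C$, $\xi_n\rightharpoonup\xi$, $\|y_n\|\to R$ and $\|y_n-x\|\to r$. Then $R^p=\|x\|^p+r^p$.

Equality in Hölder's inequality gives, for each coordinate,
$$\|\xi_n(i)\|=\|y_n\|^{2-p}\|y_n(i)\|^{p-1},\qquad\langle y_n(i),\xi_n(i)\rangle=\|y_n\|^{2-p}\|y_n(i)\|^p.$$
Taking limits and then summing over $i$, we get
$$\|\xi\|^q=R^{q-p}\|x\|^p,\qquad\langle x,\xi\rangle=R^{2-p}\|x\|^p. \tag{3.5}$$
Hence $\lim\|\xi_n-\xi\|^q=R^q-\|\xi\|^q=R^{q-p}r^p$. Since $\|\xi_n-Tx\|\le\|x_n-x\|\to r$, identity (3.4) in $E^*$ yields
$$\|\xi-Tx\|^q+R^{q-p}r^p\le r^q.$$
But $r\le R$ and $p\le q$. Therefore $Tx=\xi$, and one of the following cases occurs.

**Case 1.** $p=2$ or $r=0$. Then (3.5) says that $\xi\in Jx$.

**Case 2.** $r=R$. Then $x=0$, and (3.5) gives $\xi=0\in Jx$. ∎

### 3.2. The exact constant in Bochner spaces

**Lemma 3.2.** *Let $\xi\in E^*$ and let $G:\ell_2\to E^*$ be bounded and linear. Suppose that $\|\xi+Ga\|^2=f(|a|)$ for all $a\in\ell_2$, where*
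$$f(t)=f(0)+Kt^2+o(t^2)\quad(t\downarrow0),\qquad K>0.$$
*Then $\kappa(E)\le\|G\|^2/K$.*

*Proof.* Fix $0<K'<K$, and choose $\theta\in(0,1)$ with $K(1+\theta)>2K'$. There is $r>0$ such that
$$f(t)-f(\theta t)\ge2K'(1-\theta)t^2\qquad(0<t\le r).$$

Suppose that $\xi+Ga\in Jx$ with $|a|\le r$, and put $c=G^*x\in\ell_2$. By (2.1),
$$f(|b|)\ge f(|a|)+2\langle c,b-a\rangle\qquad(b\in\ell_2).$$
If $a=0$, small $b$ give $c=0$. If $a\ne0$, the vectors $b$ with $|b|=|a|$ give $c=\lambda a$ for some $\lambda\geq0$. The choice $b=\theta a$ then gives $\lambda\ge K'$.

Let $\Pi$ be the metric projection of $\ell_2$ onto the ball of radius $r$, and let $S$ be the right shift. For $0<\varepsilon\le1$ define
$$\Psi(c)=\varepsilon(r-|\Pi c|)e_1+S\Pi c,\qquad Tx=\xi+G\Psi(G^*x/K').$$
Then $|\Psi|\le r$, and $T$ is Lipschitz with constant $\sqrt{1+\varepsilon^2}\,\|G\|^2/K'$.

Suppose that $Tx\in Jx$, and put $a=\Psi(G^*x/K')$. If $a=0$, then $G^*x=0$, so $a=\varepsilon re_1$, a contradiction. If $a\ne0$, then $\Pi(G^*x/K')=\nu a$ with $\nu=\min\{\lambda/K',r/|a|\}\ge1$. Hence $a_{n+1}=\nu a_n$ for all $n\ge1$, which is impossible for a nonzero element of $\ell_2$.

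Thus $T$ has no $J$-fixed point. Let $\varepsilon\downarrow0$ and $K'\uparrow K$. ∎

**Theorem 3.3.** *For every real Banach space $E$,*
$$\kappa\big(L_2([0,1];E)\big)=\mu(E).$$

*Proof.* Integrating the inequality that defines $\mu(E)$ gives $\mu(L_2(E))=\mu(E)$. So the lower bound is Theorem 1.1.

Let $0<K<1/\mu(E)=\rho(E^*)$. There are $\xi_0,h\in E^*$ with $\|h\|=1$, and $s>0$, such that $w(t)=\|\xi_0+th\|^2$ satisfies
$$w(s)+w(-s)-2w(0)>2Ks^2.$$
Let $g_0,g_1,\dots$ be independent standard Gaussian variables on $[0,1]$. For $v>0$ put $W(v,t)=\mathbb E\,w(t+\sqrt v\,g_0)$. Since $w$ is continuous and has quadratic growth, $W$ is smooth, $\partial_vW=\frac12\partial_t^2W$, and $W(v,t)\to w(t)$ as $v\downarrow0$.

For small $v$, the strict inequality above therefore holds for $W(v,\cdot)$. Fix such a $v$. Then $\partial_vW(v,t_0)=\frac12\partial_t^2W(v,t_0)>K$ at some $t_0$.

The space $L_2(E^*)$ embeds isometrically in $L_2(E)^*$. In it, set
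$$\xi=\xi_0+(t_0+\sqrt v\,g_0)h,\qquad Ga=\Big(\sum_{i\ge1}a_ig_i\Big)h.$$
Then $\|G\|=1$ and $\|\xi+Ga\|^2=W(v+|a|^2,t_0)$. Lemma 3.2 gives $\kappa(L_2(E))\le1/K$. Let $K\uparrow1/\mu(E)$. ∎

### 3.3. A two-sided estimate

Without the symmetry used in Lemma 3.2, we need a different substitute for the shift. Let $\mathcal C$ be the convex set of bounded real sequences $(c_j)_{j\ge1}$ with $c_j\le0$ for all large $j$.

**Lemma 3.3.** *There is a map $\Phi:\mathcal C\to[0,1]^{\mathbb N}$ with $\|\Phi(c)-\Phi(c')\|_1\le4\|c-c'\|_\infty$ such that $a=\Phi(c)$ has the following properties.*

(i) *At most four coordinates of $a$ are nonzero, and $a_n>0$ implies $c_n<4$.*

(ii) *Let $N$ be the last index with $a_N>0$, or $N=0$ if $a=0$. If $c_j\le0$ for all $j>N$, then $a_n=1$ for some $n$.*

*Proof.* Put $M_n=\min\{4,\sup_{j\ge n}c_j^+\}$ for $n\ge1$, and $M_n=4$ for $n\le0$. This sequence is nonincreasing and eventually zero. With $\sigma(t)=\min\{1,t^+\}$, define
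$$a_n=\sigma\Big(\min\big\{\max(M_{n+1}-1,\,M_{n-1}-2),\ 1-M_{n+3},\ 4-M_n\big\}\Big).$$
Note that $a_n=0$ for $n\le0$.

If $a_n>0$, then $M_n<4$ and $M_{n-1}>1>M_{n+3}$. The last inequalities hold for at most four values of $n$. This proves (i).

Each $a_n$ is 1-Lipschitz in $c$. Along a segment in $\mathcal C$, its derivative vanishes almost everywhere on the set where $a_n=0$. So at almost every point at most four derivatives are nonzero, and integration gives the Lipschitz bound.

In (ii) we have $M_j=0$ for $j>N$. Suppose that all $a_n<1$. If $N=0$, the formula gives $a_1=1$, so $N\ge1$. Since $a_N>0$ and $M_{N+1}=0$, we have $M_{N-1}>2$. The formula at $n=N-2$ now forces $M_{N-2}>3$. At $n=N-1$ and $n=N$ it forces in turn $M_{N-1}>3$ and $M_N>3$. But then $a_{N+1}=1$, a contradiction. ∎

**Theorem 3.4.** *If $E$ is reflexive and has the Kadec–Klee property, then*
$$\tfrac12\bar\mu(E)\le\kappa(E)\le512\,\bar\mu(E).$$

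*Proof.* If $\xi_n\in Jx_n$, then $2\langle x_n-x,\xi_n\rangle\ge\|x_n\|^2-\|x\|^2$ by (2.1). Hence (3.1) holds with $m=\bar\mu(E)/2$, and the lower bound follows.

For the upper bound, we may assume $\bar\mu(E)<1$. Let $\bar\mu(E)<\nu\le1$. There are $x\in E$ and $u_n\rightharpoonup0$ with $\|u_n\|\to r>0$ such that $z_n=x+u_n$ satisfies
$$\lim\|z_n\|^2<\|x\|^2+\nu r^2.$$
Take $\xi\in Jx$ and norming unit functionals $j_n$ for $u_n$. We may assume $j_n\rightharpoonup j$. Put
$$h_n=\nu r(j_n-j),\qquad\delta=\nu r^2/32.$$
Then $h_n\rightharpoonup0$, $\|h_n\|\le2\nu r$ and $\langle u_n,h_n\rangle\to\nu r^2$. Thus, for some $\varepsilon>0$ and all large $n$,
$$\langle z_n,\xi+h_n\rangle-\tfrac12\|z_n\|^2\ge\tfrac12\|\xi\|^2+(16+8\varepsilon)\delta. \tag{3.6}$$

The map $J^{-1}$ sends compact sets to relatively compact sets. Indeed, suppose $\eta_n\in Jy_n$, $\eta_n\to\eta$ and $y_n\rightharpoonup y$. Then $\langle y,\eta\rangle=\|\eta\|^2$ and $\|y\|\le\|\eta\|$, so $\|y\|=\lim\|y_n\|$. The Kadec–Klee property gives $y_n\to y$.

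Weakly null sequences converge to zero uniformly on compact sets. We can therefore select a subsequence inductively, and relabel it, so that (3.6) holds for all $n$ and
$$|\langle z_n,h_k\rangle|\le\varepsilon\delta\quad(k\ne n),\qquad\langle y,h_k\rangle\le\varepsilon\delta\quad(y\in J^{-1}K_{k-1}), \tag{3.7}$$
where $K_N=\{\xi+\sum_{i\le N}a_ih_i:0\le a_i\le1\}$. For the first condition with $k<n$, we use $z_n\rightharpoonup x$ and arrange that $|\langle x,h_k\rangle|\le\varepsilon\delta/2$ for every $k$.

Define
$$c_k(y)=\frac{\langle y,h_k\rangle}{\delta}-\varepsilon,\qquad Ty=\xi+\sum_k\Phi_k(c(y))\,h_k.$$
Then $c(y)\in\mathcal C$, and $T$ is Lipschitz with constant $4(2\nu r)^2/\delta=512\nu$.

Suppose that $Ty\in Jy$. Put $a=\Phi(c(y))$ and let $N$ be as in Lemma 3.3. Since $Ty\in K_N$, (3.7) gives $c_k(y)\le0$ for $k>N$. Hence $a_n=1$ for some $n$. At most three other coordinates are nonzero, so (3.6) and (3.7) give
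$$\tfrac12\|Ty\|^2\ge\langle z_n,Ty\rangle-\tfrac12\|z_n\|^2\ge\tfrac12\|\xi\|^2+(16+5\varepsilon)\delta.$$
On the other hand, (2.1) and Lemma 3.3(i) give
$$\tfrac12\|Ty\|^2-\tfrac12\|\xi\|^2\le\sum_ka_k\langle y,h_k\rangle\le(16+4\varepsilon)\delta.$$
This contradiction shows that $\kappa(E)\le512\nu$. Let $\nu\downarrow\bar\mu(E)$. ∎

### 3.4. Corollaries

**Corollary 3.1.** *The contraction principle holds in $L_2([0,1];E)$ if and only if $E$ is a Hilbert space. The constant $\kappa(L_2([0,1];E))$ is positive if and only if $E$ is 2-uniformly convex.*

**Corollary 3.2.** *Let $E$ satisfy the hypotheses of Theorem 3.1. Let $A:E\to E^*$ be $L$-Lipschitz, not necessarily monotone, and let $B$ be maximal monotone. If $\lambda>0$ and $\lambda L<1$, then $J+\lambda(A+B)$ is onto.*

*Proof.* For $\zeta\in E^*$, apply Theorem 3.1 to $Tx=\zeta-\lambda Ax$ and $\lambda B$. ∎

**Remark 3.1.** Uniqueness cannot be guaranteed above the constant of Theorem 1.1. Let $E$ be reflexive and $L>\mu(E)$. There are $\xi\in Jx$ and $\eta\in Jy$ with $\|\xi-\eta\|<L\|x-y\|$. Otherwise $J^{-1}$ would be a $1/L$-Lipschitz gradient of $\frac12\|\cdot\|^2$ on $E^*$, giving $\rho(E^*)\le1/L$. By Hahn–Banach, some $L$-Lipschitz affine map of rank at most one sends $x$ to $\xi$ and $y$ to $\eta$. It has two $J$-fixed points.

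## 4. Applications to classical spaces

### 4.1. Lebesgue spaces

Let $g$ be a standard Gaussian variable and put $\gamma_q=(\mathbb E|g|^q)^{1/q}$.

**Theorem 4.1.** *Let $1<p<\infty$, and let $E$ be an infinite-dimensional $L_p$-space over a $\sigma$-finite measure.*

(i) *If $p>2$, then $\kappa(E)=0$.*

(ii) *If $p=2$, or if $p<2$ and the measure is purely atomic, then $\kappa(E)=1$.*

(iii) *If $p<2$ and the measure is not purely atomic, then*
$$p-1<\kappa(E)\le(p-1)\min\{\gamma_q^2,512\}<1.$$

*Proof.* (i) For disjointly supported unit vectors $e_0,e_1,\dots$ we have $\|e_0+te_n\|^2=1+o(t^2)$ for $n\geq1$. So $\bar\mu(E)=0$, and Theorem 3.4 applies.

(ii) This follows from Theorems 1.1 and 3.1.

(iii) After rescaling the measure, there is a nonatomic set $\Omega_0$ of measure one. Let $\xi=1_{\Omega_0}$ and $Ga=\sum a_ig_i$, with independent standard Gaussian variables on $\Omega_0$. Then $\|G\|=\gamma_q$ and
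$$\|\xi+Ga\|_q^2=1+(q-1)|a|^2+o(|a|^2).$$
This norm depends only on $|a|$, so Lemma 3.2 gives $\kappa(E)\le(p-1)\gamma_q^2$. Integration by parts and Jensen's inequality give
$$\gamma_q^q=(q-1)\mathbb E|g|^{q-2}<(q-1)\gamma_q^{q-2},$$
that is, $(p-1)\gamma_q^2<1$.

For a Rademacher sequence $(r_n)$ on $\Omega_0$ we have $\|1_{\Omega_0}+tr_n\|_p^2=1+(p-1)t^2+o(t^2)$. Thus $\bar\mu(E)\le p-1$, and Theorem 3.4 gives the other upper bound.

For the strict lower bound, put $\omega(t)=|t|^{q-2}t$.

**Claim.** There is $\theta<1$ such that, for all $t\in\mathbb R^3$,
$$\sum_{i<j}|\omega(t_i)-\omega(t_j)|^p\le\theta^p(q-1)^p\Big(\sum_{i<j}|t_i-t_j|^q\Big)^{p/q}\Big(\sum_i|t_i|^q\Big)^{1-p/q}. \tag{4.1}$$

*Proof of claim.* Write $d_{ij}=|t_i-t_j|$. Integrate $\omega'$, and use Jensen's inequality and the strict convexity of $|t|^q$. For $t_i\ne t_j$ this gives
$$|\omega(t_i)-\omega(t_j)|<(q-1)\,d_{ij}\Big(\frac{|t_i|^q+|t_j|^q}{2}\Big)^{(q-2)/q}.$$
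Since $p(q-2)/q=1-p/q$, Hölder's inequality gives (4.1) with $\theta=1$, strictly for every nonconstant triple.

By homogeneity, assume $\sum|t_i|^q=3$. Near $\pm(1,1,1)$, the quotient of the two sides with $\theta=1$ equals
$$(1+o(1))\,\frac{\frac13\sum d_{ij}^p}{\big(\frac13\sum d_{ij}^q\big)^{p/q}}.$$
The largest $d_{ij}$ is the sum of the other two, so the three numbers stay uniformly away from being equal, relative to their size. As $p<q$, the fraction is bounded by a constant less than one. Compactness away from $\pm(1,1,1)$ proves the claim.

On the unit sphere of $L_q$ we have $J^{-1}\xi=\omega\circ\xi$. Integrate (4.1) and use Hölder's inequality. By homogeneity, any three vectors $\xi_i$ of equal norm satisfy
$$\min_{i<j}\|J^{-1}\xi_i-J^{-1}\xi_j\|\le\theta(q-1)\max_{i<j}\|\xi_i-\xi_j\|. \tag{4.2}$$

Now let $D\subset L_q$ be bounded, and let $\xi_n\in D$ be such that $(J^{-1}\xi_n)$ is $s$-separated, $s>0$. By Ramsey's theorem we may assume $\|\xi_n-\xi_k\|\le\beta(D)+\varepsilon$ for all $n,k$. We may also assume $\|\xi_n\|\to R>0$. Rescaling $\xi_n$ to norm $R$ changes $\xi_n$ and $J^{-1}\xi_n$ by $o(1)$. So (4.2) gives $s\le\theta(q-1)(\beta(D)+\varepsilon)$.

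Hence $\beta(J^{-1}D)\le\theta(q-1)\beta(D)$. By Lemma 2.4(ii), $\kappa(E)\ge\min\{1,(p-1)/\theta\}>p-1$. ∎

**Remark 4.1.** The failure in (iii) depends on the norm. For $1<p<2$, equip $L_p[0,1]$ with the equivalent norm given by the $L_p$-norm of the Haar square function. The Haar basis becomes 1-unconditional. It is 2-concave with constant one by the reverse Minkowski inequality in $L_{p/2}$. So the contraction principle holds, by Theorem 3.1(a).

### 4.2. Spaces of operators

Let $S_p$ be the Schatten class on complex $\ell_2$, regarded as a real space with pairing $\operatorname{Re}\operatorname{tr}(x\xi^*)$. Let $\mathcal R$ be the hyperfinite $\mathrm{II}_1$ factor with its normalized trace.

**Lemma 4.1.** *Let $P$ be an orthogonal projection on a complex Hilbert space. Put $Q=I-P$, $M=P+\frac12Q$ and*
$$\Theta(k,k')=Mk'Qk+kQk'M.$$
*For $4\le q<\infty$, we have $\|\Theta(k,k')\|_{q/2}\le2^{1-2/q}\|k\|_q\|k'\|_q$.*

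*Proof.* In the operator norm the bound $2$ is clear. By bilinear complex interpolation [5, Theorem 4.4.1] in the Schatten scale [16], it suffices to treat $q=4$.

Write $k=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ relative to $P$ and $Q$, and use primes for the blocks of $k'$. Then
$$\Theta=\begin{pmatrix}b'c+bc'&b'd+\frac12bd'\\ dc'+\frac12d'c&\frac12(d'd+dd')\end{pmatrix},$$
and so
$$\|\Theta\|_2^2\le2\big(\|b'c\|_2^2+\|bc'\|_2^2\big)+\tfrac54\big(\|b'd\|_2^2+\|bd'\|_2^2+\|dc'\|_2^2+\|d'c\|_2^2\big)+\|d'd\|_2^2+\|dd'\|_2^2 .$$
On pairs of self-adjoint Hilbert–Schmidt operators, the form
$$\Lambda\big((X,Y),(X',Y')\big)=\operatorname{tr}\big(2XX'+\tfrac54(XY'+YX')+YY'\big)$$
is an inner product, because $2>25/16$. Put $U=(b^*b,d^*d)$ and $V=(cc^*,dd^*)$, and define $U',V'$ likewise. The preceding bound reads
$$\|\Theta\|_2^2\le\Lambda(U',V)+\Lambda(U,V').$$

Averaging the block expansions of $\|k^*k\|_2^2$ and $\|kk^*\|_2^2$ gives
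$$\begin{aligned}\|k\|_4^4={}&\|a\|_4^4+\|b\|_4^4+\|c\|_4^4+\|d\|_4^4\\&+\|a^*b\|_2^2+\|a^*b+c^*d\|_2^2+\|c^*d\|_2^2\\&+\|ac^*\|_2^2+\|ac^*+bd^*\|_2^2+\|bd^*\|_2^2.\end{aligned}$$
Since $\|u\|_2^2+\|u+v\|_2^2\ge\frac12\|v\|_2^2$, it follows that
$$2\|k\|_4^4\ge2\big(\|b\|_4^4+\|c\|_4^4+\|d\|_4^4\big)+3\big(\|c^*d\|_2^2+\|bd^*\|_2^2\big)\ge\Lambda(U,U)+\Lambda(V,V).$$
The same holds for $k'$. Cauchy–Schwarz now gives $\|\Theta\|_2^2\le2\|k\|_4^2\|k'\|_4^2$. ∎

**Theorem 4.2.** *Let $1<p<2$.*

(i) *$\kappa(L_p(\mathcal R))=p-1$.*

(ii) *$\kappa(S_p)\le2^{1-2/p}<1$, and $\kappa(S_p)=2^{1-2/p}$ if $p\le4/3$.*

*Proof.* (i) The lower bound follows from Theorem 1.1 and Lemma 2.1. The factor $\mathcal R$ contains anticommuting self-adjoint unitaries $c_1,c_2,\dots$. For real $a$, the element $Ga=\sum a_ic_i$ has trace zero and square $|a|^2$. Hence $\|G\|=1$ and
$$\|1+Ga\|_q^2=\Big(\frac{(1+|a|)^q+\big|1-|a|\big|^q}{2}\Big)^{2/q}=1+(q-1)|a|^2+o(|a|^2).$$
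Apply Lemma 3.2.

(ii) Index the matrix units from $0$. Put $\xi=e_{00}$ and $Ga=\sum_{i\ge1}a_i(e_{0i}+e_{i0})$ for real $a$. Then $\|G\|^2=2^{2/q}$. Apart from zeros, the eigenvalues of $\xi+Ga$ are $\frac12(1\pm\sqrt{1+4|a|^2})$. Thus $\|\xi+Ga\|_q^2=1+2|a|^2+o(|a|^2)$, and Lemma 3.2 gives
$$\kappa(S_p)\le2^{2/q-1}=2^{1-2/p}.$$

Now let $q\ge4$. Let $P_n$ be the projection onto the first $n$ coordinates, and let $V_n=\{\zeta:\zeta=P_n\zeta P_n\}$.

**Claim.** $\operatorname{dist}_p(J^{-1}\eta,V_n)\le2^{1-2/q}\operatorname{dist}_q(\eta,V_n)$ for all $\eta\in S_q$.

*Proof of claim.* Assume $\|\eta\|_q=1$, so that $y=J^{-1}\eta=\eta|\eta|^{q-2}$. Let $k=\eta-\zeta$ with $\zeta\in V_n$, and let $k'\in S_q$ satisfy $P_nk'P_n=0$. Write $\hat z=\begin{pmatrix}0&z\\z^*&0\end{pmatrix}$, and use Lemma 4.1 with $P=P_n\oplus P_n$. For $W=|\hat\eta|^{q-2}$ we have
$$\hat y=W\hat\eta=\hat\eta W,\qquad Q\hat\eta=Q\hat k,\qquad\hat\eta Q=\hat kQ,\qquad\hat k'=M\hat k'Q+Q\hat k'M.$$
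Moreover, $\|W\|_{q/(q-2)}=2^{1-2/q}$ and $\|\hat z\|_q=2^{1/q}\|z\|_q$. Therefore
$$2\langle y,k'\rangle=\operatorname{tr}(\hat y\hat k')=\operatorname{tr}\big(W\,\Theta(\hat k,\hat k')\big)\le2\cdot2^{1-2/q}\|k\|_q\|k'\|_q.$$
Take the supremum over $\|k'\|_q\le1$ and the infimum over $\zeta$. The claim follows by Hahn–Banach.

The spaces $V_n$ are finite-dimensional and increasing, and their union is dense. Hence $\chi(D)=\lim_n\sup_{z\in D}\operatorname{dist}(z,V_n)$ for bounded $D$ in either $S_p$ or $S_q$. The claim gives $\chi(J^{-1}D)\le2^{1-2/q}\chi(D)$, and Lemma 2.4(ii) completes the proof. ∎

### 4.3. Discussion and conclusion

**Discussion.** For $1<p<2$, all the spaces in Table 1 are uniformly smooth and 2-uniformly convex, as required in [1]. All have $\mu=p-1$, so Theorem 1.1 does not distinguish them.

*Table 1. Critical constants for $1<p<2$.*

| Space | $\kappa$ |
|---|---|
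| $\ell_p$ | $1$ |
| $S_p$, $p\le4/3$ | $2^{1-2/p}$ |
| $L_p[0,1]$ | strictly between $p-1$ and $1$, and at most $512(p-1)$ |
| $L_p(\mathcal R)$ and $L_2([0,1];\ell_p^2)$ | $p-1$ |

If $\kappa(E)<1$, some contraction without $J$-fixed points maps a ball $C$ centered at $0$ into the dual ball of the same radius. For reflexive $E$ that ball is $J(C)$. So the conclusion of Theorem 3.2 fails in every space of Table 1 except $\ell_p$.

**Conclusion.** In reflexive spaces, the constant $\mu$ is the exact threshold for uniqueness of $J$-fixed points. It is also the exact threshold for existence in the spaces $L_2([0,1];E)$, whereas in $\ell_p$, $1<p\le2$, every contraction has a $J$-fixed point. We have not determined the exact value of $\kappa(L_p[0,1])$ for $1<p<2$, or of $\kappa(S_p)$ for $4/3<p<2$. We also do not know whether the Kadec–Klee assumption can be removed from Theorem 3.4.
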